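# GRADIENT DESCENT ON TWO LOGMOID PARAMETERS PER LAYER TRAINS A WIDE FROZEN RANDOM NETWORK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Logmoid Activation Unit (LAU), $f(x)=x\ln(1+\alpha\,\mathrm{sigmoid}(\beta x))$, gives each layer two trainable numbers. We prove that these numbers can do all of the learning. We take a layer-normalized network of depth $L$ and polynomially large width, freeze every weight at its Gaussian initialization, and train only the $2L$ activation parameters.

From $\alpha=\beta=1$, with layerwise learning rates, gradient descent fits any bounded labels on $N$ unit inputs of separation $\Delta$ at depth $O(N+\ln(1/\Delta))$, with high probability. For labels near the initial outputs, the capacity is asymptotically two labels per layer, which is optimal. From a smaller initial $\beta$, a single learning rate suffices at the cost of a polylogarithmic factor in depth. With small initial $\beta$, polynomial depth and a rescaled, clipped output, one pass of averaged SGD is consistent for every distribution with inputs on a sphere and bounded labels. It attains the minimax rate for Hölder targets up to logarithms.

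## 1 INTRODUCTION

Deep networks owe their expressive power to the activation function, and much work has gone into choosing it. One approach fixes a formula, as with ReLU. Another gives the formula a few parameters and lets back-propagation set them. The Logmoid Activation Unit (Anonymous, n.d.) is a compact example of the second kind:

$$f(x;\alpha,\beta)=x\ln\big(1+\alpha\sigma(\beta x)\big),\qquad \sigma(x)=\frac1{1+e^{-x}}. \tag{1}$$

All neurons of a layer share one pair $(\alpha,\beta)$. The LAU paper reports accuracy gains from training these pairs, starting at Logmoid-1, that is, at $\alpha=\beta=1$. Its theorems, however, fix $\alpha=\beta=1$ and set the weights by hand. They leave open the question behind the proposal: how much can back-propagation learn through two shared numbers per layer?

Training the weights at the same time hides the answer, so we freeze all of them, including the output layer. It is not obvious that anything can then be learned, since a shared parameter cannot address an individual neuron or input direction. Our contributions, all for layer-normalized Gaussian networks of polynomially large width, are as follows:

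1. From Logmoid-1, gradient descent with layerwise rates fits arbitrary bounded labels on $N$ separated inputs at depth linear in $N$. For labels near the initial outputs, the sharp threshold is $N=2L$.
2. From a small initial $\beta$, gradient descent with a single rate fits arbitrary bounded labels at depth linear in $N$ up to logarithms.
3. From a small initial $\beta$ and at polynomial depth, averaged SGD learns every bounded regression function on the sphere. The rate is nearly minimax for Hölder functions.

To our knowledge, these are the first convergence and generalization guarantees for training activation parameters alone.

Section 2 reviews earlier work and Section 3 defines the network. Section 4 states the fitting theorems, Section 5 states the learning theorem, and Section 6 concludes. The appendices contain the proofs.

## 2 RELATED WORKS

**Learnable activations**– PReLU (He et al., 2015) and Padé units (Molina et al., 2019) precede LAU. Theory comparing activations mostly concerns expressivity with free weights. Zhang et al. (2024) transfer ReLU approximation results to many activations, and Tang & Townsend (2026) compare trainable rational activations with fixed ones. These theorems do not describe what gradient descent finds.

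**Frozen weights**– Frankle et al. (2021) observed that training only batch normalization gives nontrivial accuracy. The closest theoretical works are Giannou et al. (2023), who tune only normalization layers, and Williams et al. (2024), who tune only biases. Both allow parameters for each neuron, and their theorems show that suitable values exist. We allow two parameters per layer, whatever the width, and analyze the training algorithm.

**Convergence with few parameters**– Bombari et al. (2022) prove convergence with nearly as few parameters as samples when the weights are trained. Montanari & Subag (2023) study gradient methods for independent Gaussian random equations. Our fitting problem resembles their model after a change of coordinates. The last step of our convergence proof is the standard Jacobian argument, as in Oymak & Soltanolkotabi (2019).

**Wide networks**– We use the Hermite description of a random layer (Daniely et al., 2016), the amplification factor of Poole et al. (2016), and the tangent kernel viewpoint (Jacot et al., 2018). Making activations more linear as depth grows is due to Martens et al. (2021) and Li et al. (2022). Our analysis of averaged SGD for a fixed kernel follows Bach & Moulines (2013) and Jain et al. (2017).

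## 3 LOGMOID NETWORKS WITH FROZEN WEIGHTS

Inputs lie on the unit sphere $S^d\subset\mathbb R^{d+1}$, with $d\ge1$. Write $\theta_l=(\alpha_l,\beta_l)$. The network of depth $L$ and width $m$ is

$$z_0=x,\qquad z_l=\mathrm{LN}\big(f(W_lz_{l-1};\theta_l)\big),\qquad F(x;\theta)=\langle u,z_L\rangle. \tag{2}$$

Here $\mathrm{LN}$ subtracts the mean of the entries and rescales to unit Euclidean norm. It has no parameters. On constant vectors it returns a fixed unit vector, a case that does not occur on the events we use.

All entries of $W_1,\dots,W_L$ and $u$ are independent $N(0,1)$ variables and are never trained. Since $|z_l|=1$, this is the usual fan-in scaling. There are no biases or skip connections. Every layer starts at the same point

$$\theta^0=(1,b),\qquad 0<b\le1.$$

The choice $b=1$ is Logmoid-1.

For $Z\sim N(0,1)$, define

$$\chi(\alpha,\beta)=\frac{\mathbb E\,[\partial_xf(Z;\alpha,\beta)^2]}{\operatorname{Var}f(Z;\alpha,\beta)},\qquad \chi=\chi(\theta^0)>1. \tag{3}$$

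The mechanism behind the fitting theorems is the following. Changing $\theta_l$ moves the hidden state in a direction nearly orthogonal to those created by other layers. Later layers amplify the change by $\chi^{(L-l)/2}$, and the same amplification decorrelates distinct inputs. After rescaling, the Jacobian is close to an $N\times2L$ Gaussian matrix with independent rows. The main work is to control it on a ball of constant radius, at polynomial width, although the amplification can be exponential in $L$.

## 4 DATA FITTING BY LAU PARAMETERS

Let $x_1,\dots,x_N\in S^d$ satisfy $|\langle x_i,x_j\rangle|\le1-\Delta$ for $i\ne j$, where $0<\Delta\le1$. Put $\mathbf F(\theta)=(F(x_i;\theta))_{i\le N}$. Given labels $y\in\mathbb R^N$, gradient descent is

$$\theta_l^{(t+1)}=\theta_l^{(t)}-\eta_l\nabla_{\theta_l}\tfrac12\big|\mathbf F(\theta^{(t)})-y\big|^2,\qquad \theta_l^{(0)}=\theta^0. \tag{4}$$

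Both theorems of this section assume

$$b^2L\ge C\ln(2L/\Delta),\qquad m\ge\big(2(L+d)/\Delta\big)^C. \tag{5}$$

**Layerwise learning rates**– The first theorem includes the initialization recommended in the LAU paper.

**Theorem 1** *Let $0<\kappa<1$ and $0<b\le1$. There are positive constants $c,C,\eta$, depending only on $\kappa$ and $b$, with the following property. Assume (5) and $N\le2\kappa L$, and take $\eta_l=\eta\chi^{-(L-l)}/L$. With probability at least $1-Ce^{-cL}$, every $y$ with $|y-\mathbf F(\theta^{(0)})|\le c\sqrt L$ satisfies*

$$|y-\mathbf F(\theta^{(t)})|\le(1-c)^t\,|y-\mathbf F(\theta^{(0)})|\qquad\text{for all }t\ge0.$$

*If $N\le\kappa L$, the constants can be chosen independently of $b$. If $L\ge C'N$ for a suitable absolute constant $C'$, the conclusion holds with absolute constants for every $y\in[-1,1]^N$.*

The factor 2 is sharp. If $N>2L$, the smooth map $\mathbf F$ has a Lebesgue-null image, so no algorithm fits a ball of label vectors. The same argument limits any smooth one-parameter activation to $N\le L$. In this precise sense, the second LAU parameter doubles the capacity.

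The whole range $N\le2\kappa L$ is also available for all $y\in[-1,1]^N$ if one subtracts the initial output and multiplies by a constant gain. To see this, apply the theorem to $\mathbf F(\theta^{(0)})+cy/\sqrt2$.

**A single learning rate**– At $b=1$, the rates in the first layers are exponentially small in $L$. A smaller $b$ removes this defect and also removes the need for different rates.

**Theorem 2** *There are absolute positive constants $c,C,\eta$ with the following property. Put $\tau=b^2L$. Assume (5) and $L\ge C\tau^4N$, and use the rate $\eta\chi^{-(L-1)}/L$ for all parameters. With probability at least $1-Ce^{-cL/\tau^4}$, every $y\in[-1,1]^N$ satisfies*

$$|y-\mathbf F(\theta^{(t)})|\le(1-c/\tau)^t\,|y-\mathbf F(\theta^{(0)})|\qquad\text{for all }t\ge0.$$

With $\tau=C\ln(2L/\Delta)$, depth $O(N\ln^4(2N/\Delta))$ suffices, and the rate is inverse polynomial in $L/\Delta$. Both theorems are proved in Appendix B.

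## 5 CONTINUOUS FUNCTION LEARNING BY LAU PARAMETERS

We now consider prediction on new inputs. Let $(x_t,y_t)$, $1\le t\le n$, be independent samples from a distribution on $S^d\times[-1,1]$. Let $\mu$ be the law of the input and let $f^*(x)=\mathbb E[y\mid x]$.

**The algorithm**– Choose an integer resolution $R$ with $2\le R\le n$, and set

$$c_*=\frac1{18\ln^2(3/2)},\qquad T=2\ln R,\qquad b=\sqrt{\frac{T}{c_*L}},\qquad \Lambda=\frac{c_*(R^2-1)}{T}. \tag{6}$$

Rescale the frozen output to $G=F/\sqrt n$. Run one pass of SGD on all $2L$ parameters, with a single rate:

$$\theta^{(t)}=\theta^{(t-1)}-\frac n{\Lambda L}\big(G(x_t;\theta^{(t-1)})-y_t\big)\nabla_\theta G(x_t;\theta^{(t-1)}). \tag{7}$$

Let $\bar\theta=\frac1n\sum_{t=0}^{n-1}\theta^{(t)}$, and let $\hat f$ be $G(\cdot\,;\bar\theta)$ clipped to $[-1,1]$.

**Theorem 3** *There is a constant $C$, depending only on $d$, such that the following holds when $L\ge n^C$ and $m\ge L^C$. For every polynomial $P$ of degree at most $R$ with $|P|\le2$ on $S^d$,*

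$$\mathbb E\,\|\hat f-f^*\|_{L^2(\mu)}^2\le C\left(\|f^*-P\|_{L^2(\mu)}^2+\frac{(R\ln n)^d}{n}\right).$$

*The expectation is over the data and the frozen weights.*

**Learning errors**– Every measurable function with values in $[-1,1]$ is an $L^2(\mu)$ limit of such polynomials as $R\to\infty$. Letting $R$ grow slowly therefore gives consistency for every distribution.

For continuous $f^*$ with modulus of continuity $w$, Jackson's theorem on the sphere (Ragozin, 1971) gives a polynomial with uniform error $O(w(f^*,1/R))$. Hence

$$\mathbb E\,\|\hat f-f^*\|_{L^2(\mu)}^2\le C\Big(w(f^*,1/R)^2+(R\ln n)^d/n\Big).$$

The LAU paper sought a bound in terms of $w$ for a hand-built operator. This one holds for the network that training produces.

For Hölder targets of any order $r>0$, the uniform error is $O(R^{-r})$. Taking $R\asymp(n/\ln^dn)^{1/(2r+d)}$ gives risk $O\big((\ln^dn/n)^{2r/(2r+d)}\big)$. Up to the logarithm, this is the minimax rate (Stone, 1982), which training all the weights could not improve. Theorem 3 is proved in Appendix C.

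## 6 CONCLUSIONS

In a wide, layer-normalized random network, the two LAU parameters of each layer are sufficient on their own for gradient-based learning. They fit separated data with the optimal order of parameters, and at polynomial depth they learn Hölder functions at nearly the optimal statistical rate.

The results have limits. The polynomial exponents in the width, and in the depth in Theorem 3, are not optimized. Theorems 1 and 2 concern training error only, and Theorem 1 at $b=1$ needs a numerical precision that grows with depth. Theorem 3 works in a linearized regime and does not show feature learning. We ran no experiments, and we do not claim to explain the gains observed when weights and activations are trained together.

## APPENDIX A: DERIVATIVES OF A FROZEN NETWORK

We write $|\cdot|$ for Euclidean and Hilbert norms and $\|\cdot\|$ for operator norms. Constants $c,C>0$ may change from line to line. In this appendix they are absolute unless they carry a subscript.

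**Hermite coefficients**– Let $\Theta=[\frac12,\frac32]\times[-2,2]$. For $\theta\in\Theta$, center $f(Z;\theta)$ and normalize it to variance one. Let $a_k(\theta)$, $k\ge1$, be its orthonormal Hermite coefficients. Then $\sum a_k^2=1$ and $\chi(\theta)=\sum ka_k^2$.

Every partial derivative of $f$ is bounded on $\mathbb R\times\Theta$ by a polynomial in $|x|$, and $\operatorname{Var}f(Z;\theta)$ is bounded below. Hence $|\nabla^ja_k|\le C_{j,p}k^{-p}$ on $\Theta$ for all $j,p$.

On the line $\beta=0$, the function $f$ is linear with positive slope, so $a=(1,0,0,\dots)$. There $a_1$ is maximal, $\chi$ is minimal, and $\partial_\beta f$ is a nonzero multiple of $x^2$. For $\beta\neq0$, $f$ is not affine. Taylor's theorem and compactness therefore give, on $\Theta$,

$$|a_k|\le C_p|\beta|k^{-p}\ \ (k\ge2),\qquad |\nabla a_1|+|\nabla\chi|\le C|\beta|,\qquad c\beta^2\le1-a_1^2\le\chi(\theta)-1\le C\beta^2. \tag{8}$$

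At $(1,0)$ we have $f=x\ln(3/2)$ and $\partial_\beta f=x^2/6$, so

$$\partial_\alpha a(1,0)=0,\qquad \partial_\beta a(1,0)=(0,\sqrt{c_*},0,\dots). \tag{9}$$

Put $H(\theta)=\sum_k\nabla a_k\nabla a_k^\top$ and $H=H(\theta^0)$. This $2\times2$ matrix is positive definite. Indeed, a null vector $(p,q)$ gives an identity $p\,\partial_\alpha f+q\,\partial_\beta f=rf+s$. As $x\to-\infty$, both $f$ and $\partial_\alpha f$ are asymptotic to $xe^{bx}$, while $\partial_\beta f\sim x^2e^{bx}$. Thus $s=q=0$ and $p=r$. Letting $x\to+\infty$ gives $p/2=r\ln2$, so $p=0$. By (9) and continuity, we also have $H_{22}\ge c$ uniformly in $b\in(0,1]$.

**An infinitely wide layer**– For a unit vector $z$, put $\Gamma(z,\theta)=\bigoplus_{k\ge1}a_k(\theta)z^{\otimes k}$. For a standard Gaussian vector $w$, Mehler's formula gives

$$\operatorname{Corr}\big(f(\langle w,z\rangle;\theta),f(\langle w,z'\rangle;\theta')\big)=\sum_ka_k(\theta)a_k(\theta')\langle z,z'\rangle^k=\langle\Gamma(z,\theta),\Gamma(z',\theta')\rangle. \tag{10}$$

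Dots denote derivatives at $t=0$.

**Lemma 1** *Let $z(t)$ be a smooth curve of unit vectors, and let $\theta(t)$ be affine with $\theta(0)=(\alpha,\beta)\in\Theta$. Then $\Gamma(t)=\Gamma(z(t),\theta(t))$ satisfies*

$$|\dot\Gamma|^2=\chi(\theta)|\dot z|^2+\dot\theta^\top H(\theta)\dot\theta.$$

*If $|\dot z|\le s$ and $|\dot\theta|\le\gamma s$ with $0\le\gamma\le1$, then*

$$|\ddot\Gamma|^2\le\chi(\theta)|\ddot z|^2+C(\beta^2+\gamma^2)\big(s^2|\ddot z|+s^4\big).$$

*Proof.* Since $\dot z\perp z$, the tensor $z^{\otimes k}$ and the $k$ terms of its derivative are mutually orthogonal. This gives the identity.

Write $\ddot z=\nu-|\dot z|^2z$, where $\nu\perp z$ and $|\nu|\le|\ddot z|$. Decompose $\ddot\Gamma=A+B$, with $A_1=a_1\ddot z$ and

$$A_k=a_k\sum_{j=1}^kz^{\otimes(j-1)}\otimes\nu\otimes z^{\otimes(k-j)}\qquad(k\ge2).$$

Orthogonality gives $|A|^2\le\chi(\theta)|\ddot z|^2$, and (8) gives $|A_{\ge2}|\le C|\beta||\ddot z|$.

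The first component of the remainder is $B_1=2\dot a_1\dot z+\ddot a_1z$, so $|B_1|\le C(|\beta|\gamma+\gamma^2)s^2$. For $k\ge2$,

$$|B_k|\le|\ddot a_k|+2\sqrt k\,|\dot a_k|s+k^2|a_k|s^2,$$

so $|B_{\ge2}|\le C(|\beta|+\gamma)s^2$. Now expand $|A_1+B_1|^2+|A_{\ge2}+B_{\ge2}|^2$. ∎

**A layer of polynomial width**– Fix $l$, inputs $x,x'$, a point $\theta\in\Theta^L$, and directions $v,v'\in\mathbb R^{2L}$ of norm at most one. Put

$$z(t)=z_{l-1}(x;\theta+tv),\qquad z'(t')=z_{l-1}(x';\theta+t'v').$$

Call $s\ge m^{-L}$ *admissible* if $|\dot z|,|\dot z'|,|v_l|,|v'_l|\le s$ and $|\ddot z|,|\ddot z'|\le s^2$. Define the discrepancy

$$D(t,t')=\big\langle z_l(x;\theta+tv),z_l(x';\theta+t'v')\big\rangle-\big\langle\Gamma(z(t),\theta_l+tv_l),\Gamma(z'(t'),\theta_l+t'v_l')\big\rangle.$$

**Lemma 2** *Let $0<\epsilon\le1$ and $m\ge(2(L+d)/\epsilon)^C$. With probability at least $1-e^{-L}$ over $W_1,\dots,W_L$, the network is smooth on $S^d\times\Theta^L$, and*

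$$|\partial_t^i\partial_{t'}^jD(0,0)|\le\epsilon s^{i+j}\qquad(0\le i,j\le2)$$

*for all the choices above and every admissible $s$.*

*Proof.* Condition on the layers before $l$. For a row $w$ of $W_l$, let $U=f(\langle w,z(t)\rangle;\theta_l+tv_l)$, and define $U'$ likewise. By (10), $D$ is the empirical correlation of $U,U'$ over the $m$ rows minus their true correlation. Correlation is a smooth function of the means of $U,U',U^2,U'^2,UU'$ wherever the variances are positive.

Take a derivative of order $(i,j)$ of one of these five variables and divide it by $s^{i+j}$. The result is bounded by a fixed polynomial in the absolute values of $\langle w,z\rangle$, $\langle w,\dot z\rangle/s$, $\langle w,\ddot z\rangle/s^2$ and their primed versions. These are Gaussians of variance at most one, so its $L^p$ norm is at most $p^C$ for $p\ge2$. By the Marcinkiewicz–Zygmund and Markov inequalities, its empirical mean is within $p^C/\sqrt m$ of its expectation, except with probability $e^{-p}$.

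We make this uniform by induction on $l$. All rows of all the matrices have norm at most $m$, except with probability $Lme^{-cm^2}$. Suppose that, throughout $S^d\times\Theta^L$, the empirical variances in earlier layers are at least $\frac12\min_\Theta\operatorname{Var}f(Z;\theta)$. The chain rule then bounds the derivatives of $z_{l-1}$ in $(x,\theta)$, up to order three, by $m^{CL}$. Thus the derivatives of $z,z'$ and of the empirical and true means above are $m^{CL}$-Lipschitz in $(x,x',\theta,v,v')$.

Choose a deterministic net of mesh $m^{-C'L}$, with $C'$ sufficiently large. It has at most $\exp(CL(L+d)\ln m)$ points. At each net point apply the deviation bound with the least admissible $s$ and with $p=C''L(L+d)\ln m$. Take a union bound over net points and layers.

If $s$ is admissible at an arbitrary point, then $2s$ is admissible at the nearest net point. Since $s\ge m^{-L}$, all the normalized means are therefore accurate to $p^C/\sqrt m+1/m$ everywhere. This proves the variance bound for layer $l$. The chain rule for the correlation then gives $|\partial_t^i\partial_{t'}^jD|\le C(p^C/\sqrt m+1/m)s^{i+j}\le\epsilon s^{i+j}$. ∎

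**Rescaled parameters**– Introduce coordinates $\xi\in\mathbb R^{2L}$ by

$$\theta_l=\theta^0+\omega_l\xi_l,\qquad \omega_l=\chi^{-(L-l)/2}.$$

The ball $|\xi|\le\frac12$ maps into $\Theta^L$. We write $\partial_\zeta$ for a directional derivative in $\xi$. By (8),

$$b^2\sum_l\omega_l^2\le b^2\sum_{j\ge0}\chi^{-j}\le C. \tag{11}$$

**Lemma 3** *Suppose the conclusion of Lemma 2 holds with $\epsilon\le c/L$. For all $x$, $l$, $|\xi|\le\frac12$ and unit $\zeta$,*

$$|\partial_\zeta z_l|\le C\omega_l,\qquad |\partial_\zeta^2z_l|\le C\omega_l^2.$$

*At $\xi=0$, moreover, $|\partial_\zeta z_L|^2=\sum_l\zeta_l^\top H\zeta_l+O(L\epsilon)$.*

*Proof.* Put $g_l=|\partial_\zeta z_l|^2/\omega_l^2$ and $h_l=|\partial_\zeta^2z_l|^2/\omega_l^4$, so that $g_0=h_0=0$. By (8),

$$\chi(\theta_l)\le\chi(1+Cu_l),\qquad u_l=b\omega_l|\xi_l|+|\xi_l|^2.$$

Cauchy–Schwarz and (11) give $\sum u_l\le C$.

We prove $g_l\le A^2$ and $h_l\le A^4$ by induction, for a constant $A\ge1$ chosen below and $\epsilon\le1/(LA^4)$. The induction hypothesis makes $A\omega_k$ admissible at each layer $k\le l$. Lemmas 1 and 2 give

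$$g_k\le(1+Cu_k)g_{k-1}+C|\zeta_k|^2+\epsilon A^2.$$

Hence $g_k\le C_1$, with $C_1\ge1$ independent of $A$.

Now apply the second part of Lemma 1 with $s=\sqrt{C_1}\,\omega_k$ and $\gamma=|\zeta_k|$. Since $\omega_k^4=\chi^2\omega_{k-1}^4$, we obtain

$$h_k\le\chi^{-1}(1+Cu_k)h_{k-1}+C\big(b^2+|\xi_k|^2+|\zeta_k|^2\big)\big(\sqrt{h_{k-1}}+1\big)+\epsilon A^4.$$

Unroll this recursion and use (11). The number $Y=\max_{k\le l}h_k$ satisfies $Y\le C(\sqrt Y+1)$, so $Y\le C_2$, with $C_2$ independent of $A$. Choosing $A^2\ge C_1$ and $A^4\ge C_2$ closes the induction.

At $\xi=0$, the first recursion reads $g_k=g_{k-1}+\zeta_k^\top H\zeta_k+O(\epsilon)$. Summing gives the last claim. ∎

**The output layer**– The remaining randomness is that of $u$.

**Lemma 4** *Let $\psi_1,\dots,\psi_N$ be smooth maps from the ball $|\xi|\le r$ in $\mathbb R^p$ to $\mathbb R^m$. Suppose $|\sum_ic_i\partial_\zeta^2\psi_i|\le K$ there, for all unit vectors $c,\zeta$. Let $J$ be the Jacobian of $(\langle u,\psi_i\rangle)_{i\le N}$. With probability at least $1-2e^{-p}$,*

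$$\sup_{|\xi|\le r}\|J(\xi)-J(0)\|\le CKr\sqrt{N+p}.$$

*Proof.* Polarization bounds $|\sum_ic_i\partial_\zeta\partial_{\zeta'}\psi_i|$ by $K$ for unit $c,\zeta,\zeta'$. Consider the Gaussian process $c^\top(J(r\xi')-J(0))\zeta$, indexed by $(c,\zeta,\xi')$ in a product of three unit balls. It vanishes at the origin and is $CKr$-Lipschitz as a map into $L^2$. The Sudakov–Fernique inequality bounds its expected supremum by $CKr\sqrt{N+p}$. Its variances are at most $K^2r^2$, so Gaussian concentration finishes the proof. ∎

## APPENDIX B: PROOFS OF THEOREMS 1 AND 2

Under (5), we may work on the event of Lemma 2 with $\epsilon=c\Delta L^{-4}$. Condition (5) also makes $L$ as large a constant as needed and gives $b^2\ge1/L$.

**Lemma 5** *If $|\langle x,x'\rangle|\le1-\Delta$, then for $|\xi|\le\frac12$, unit $\zeta,\zeta'$ and $0\le i,j\le2$,*

$$\big|\langle\partial_\zeta^iz_L(x),\partial_{\zeta'}^jz_L(x')\rangle\big|\le CL^{-3}.$$

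*Proof.* Put $\rho_l(t,t')=\langle z_l(x;\xi+t\zeta),z_l(x';\xi+t'\zeta')\rangle$, $r_l=|\rho_l(0,0)|$ and $l_0=\lfloor L/2\rfloor$.

For $l\le l_0$, (5) and (8) give $\omega_l\le L^{-3}$, so $\beta_l\ge b/2$. By (8), (10) and Lemma 2,

$$r_l\le r_{l-1}-\delta r_{l-1}(1-r_{l-1})+\epsilon,\qquad \delta=cb^2\le1.$$

For $L^{-3}\le r\le1-\Delta$, we have $\epsilon\le\frac\delta2r(1-r)$. In this range, each layer therefore divides $r/(1-r)$ by at least $1+\delta/2$. Once $r_l\le L^{-3}$, it stays so up to layer $l_0$, because $r-\delta r(1-r)$ is increasing. Thus (5) gives $r_{l_0}\le L^{-3}$.

For the remaining layers, use the submultiplicative seminorm

$$[\rho]=\sum_{0\le i,j\le2}\frac{|\partial_t^i\partial_{t'}^j\rho(0,0)|}{i!\,j!}.$$

Lemma 3 gives $[\rho_{l_0}]\le r_{l_0}+C\omega_{l_0}\le CL^{-3}$. By (8), $\sum_k|a_k||\nabla a_k|\le C|\beta|$, and so

$$\sum_k\big[a_k(\theta_l+t\omega_l\zeta_l)\big]^2\le1+Cq_l,\qquad q_l=|\beta_l|\omega_l|\zeta_l|+|\zeta_l|^2.$$

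Cauchy–Schwarz and (11) give $\sum q_l\le C$. Define $q_l'$ in the same way from $\zeta'$. As long as $[\rho_{l-1}]\le1$, (10) and Lemmas 2 and 3 yield

$$[\rho_l]\le(1+Cq_l+Cq_l')[\rho_{l-1}]+C\epsilon.$$

By induction, $[\rho_l]\le C(L^{-3}+L\epsilon)\le CL^{-3}\le1$ for all $l\ge l_0$. ∎

For a matrix $J$ with $N$ rows, write $s_{\min}(J)=\min_{|c|=1}|J^\top c|$.

**Lemma 6** *Let $\Psi$ be a smooth map from the ball $|\xi|\le r$ to $\mathbb R^N$, with Jacobian $J$. Suppose*

$$s_{\min}(J(0))\ge s>0,\qquad \|J(0)\|\le S,\qquad \sup_{|\xi|\le r}\|J(\xi)-J(0)\|\le\frac{s^2}{6S}.$$

*If $|y-\Psi(0)|\le rs^2/(4S)$, then gradient descent on $\frac12|\Psi-y|^2$ from $0$, with rate $S^{-2}$, stays in the ball. Each step multiplies the norm of the residual by at most $1-s^2/(2S^2)$.*

*Proof.* Let $e_t$ be the residual and argue by induction. Step $t$ has length at most $2|e_t|/S$. The total length up to and including this step is at most $4S|e_0|/s^2\le r$, so the step stays in the ball.

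Let $J_t$ be the Jacobian at its start and $\bar J$ the average Jacobian along it. Then $e_{t+1}=(I-S^{-2}\bar JJ_t^\top)e_t$. The hypotheses give $\|\bar JJ_t^\top-J(0)J(0)^\top\|\le s^2/2$ and $\|I-S^{-2}J(0)J(0)^\top\|\le1-s^2/S^2$. ∎

**Proof of Theorem 1.** Condition on $W_1,\dots,W_L$, and let $J(\xi)$ be the $N\times2L$ Jacobian of $\mathbf F$ in the coordinates $\xi$. It is Gaussian in $u$. For a matrix $M$ with rows $M_i$, Lemmas 3 and 5 and $N\le2L$ give

$$\operatorname{Var}\langle J(0),M\rangle=\Big|\sum_i\partial_{M_i}z_L(x_i)\Big|^2=\sum_iM_i^\top(I_L\otimes H)M_i+O(L^{-2})|M|^2,$$

where $|M|$ is the Frobenius norm. The main term is the covariance form of $J^0=X(I_L\otimes H^{1/2})$, where $X$ has independent $N(0,1)$ entries.

Positive semidefinite matrices satisfy $\|\Sigma^{1/2}-\Sigma_0^{1/2}\|\le\|\Sigma-\Sigma_0\|^{1/2}$. We can therefore couple the two Gaussian matrices so that $|J(0)-J^0|\le C|X|/L$. This is at most $C$, except with probability $e^{-L}$.

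For $N\le p$, the singular values of an $N\times p$ standard Gaussian matrix lie within $\sqrt N+t$ of $\sqrt p$, except with probability $2e^{-t^2/2}$ (Davidson & Szarek, 2001). Since $H\succ0$ and $N\le2\kappa L$, it follows that

$$s_{\min}(J(0))\ge c\sqrt L,\qquad \|J(0)\|\le C\sqrt L, \tag{12}$$

except with probability $Ce^{-cL}$. If $N\le\kappa L$, use only the $L$ columns belonging to the $\beta_l$ for the lower bound. In $J^0$ they have independent $N(0,H_{22})$ entries, so the constants do not depend on $b$.

Lemmas 3 and 5 also give $|\sum_ic_i\partial_\zeta^2z_L(x_i)|^2\le C+CNL^{-3}$ for unit $c,\zeta$. For any fixed $r\le\frac12$, Lemma 4 then shows that

$$\sup_{|\xi|\le r}\|J(\xi)-J(0)\|\le Cr\sqrt L, \tag{13}$$

except with probability $2e^{-2L}$.

Iteration (4) with rates $\eta\omega_l^2/L$ is gradient descent in $\xi$ with rate $\eta/L$. Choose $r$ to be a small constant and apply Lemma 6 with (12) and (13). This proves convergence whenever $|y-\mathbf F(\theta^{(0)})|\le c\sqrt L$.

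Finally, Lemma 5 shows that $\mathbf F(\theta^{(0)})$ has covariance at most $2I$. Gaussian concentration gives, except with probability $e^{-t^2/4}$,

$$|y-\mathbf F(\theta^{(0)})|\le3\sqrt N+t\qquad\text{for all }y\in[-1,1]^N. \tag{14}$$

Take $\kappa=\frac12$, $t=c\sqrt L/2$ and $L\ge C'N$ to obtain the last assertion. ∎

**Proof of Theorem 2.** Use the coordinates $\xi'=(\theta-\theta^{(0)})/\omega_1$, in which the algorithm has rate $\eta/L$. Then $\xi=E\xi'$, where $E$ is diagonal with entries $\chi^{-(l-1)/2}\le1$. The new Jacobian is $J(E\xi')E$. The upper bound in (12) and the bound (13) therefore remain valid for it.

By (8), the entries of $E$ are at least $c$ on the first $L_1=\lceil b^{-2}\rceil\ge L/\tau$ layers. The hypothesis $L\ge C\tau^4N$ makes $L_1/N$ as large a constant as needed. Using the $\beta$ columns of these layers and the coupling above, we get

$$s_{\min}(J(0)E)\ge c\sqrt{L/\tau},$$

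except with probability $Ce^{-cL/\tau}$.

Apply Lemma 6 with $s=c\sqrt{L/\tau}$, $S=C\sqrt L$ and $r=c'/\tau$. It gives the factor $1-c/\tau$ for every initial residual of norm at most $c\sqrt L/\tau^2$. By (14) with $t=c\sqrt L/(2\tau^2)$, this covers all $y\in[-1,1]^N$. ∎

## APPENDIX C: PROOF OF THEOREM 3

Constants now depend on $d$. We write $O^*(X)$ for a quantity bounded by $n^{C_0}X$, where $C_0$ does not depend on the exponent in the hypothesis $L\ge n^C$. That exponent is chosen last.

Work on the event of Lemma 2 with $\epsilon=cL^{-4}$. By (6) and (8), $\chi^L\le e^{CT}=O^*(1)$. The ball $\mathcal B=\{|\theta-\theta^{(0)}|\le L^{-1/4}\}$ therefore lies inside $|\xi|\le\frac12$. By Lemma 3, the first and second derivatives of each $z_l$ in unit $\theta$-directions are $O^*(1)$ on $\mathcal B$.

**Step 1: the tangent kernel**– Fix $x,x'$ and put $\rho=\langle x,x'\rangle$. Define

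$$\varphi_t=\frac{\rho}{\rho+e^t(1-\rho)},\qquad k(x,x')=\varphi_T^2.$$

Thus $\partial_t\varphi_t=\varphi_t^2-\varphi_t$, $\varphi_0=\rho$ and $k(x,x)=1$. We claim that, at initialization,

$$\frac1L\sum_{l=1}^L\ \sum_{\vartheta\in\{\alpha_l,\beta_l\}}\langle\partial_\vartheta z_L(x),\partial_\vartheta z_L(x')\rangle=\Lambda k(x,x')+O^*(L^{-1/2}). \tag{15}$$

Put $\delta=c_*b^2=T/L$ and $Q(r)=\sum_ja_j(\theta^0)^2r^j$. By (8) and (9),

$$Q(r)=r+\delta(r^2-r)+O(b^3)\quad\text{in }C^2[-1,1].$$

The correlations $\rho_j=\langle z_j(x),z_j(x')\rangle$ satisfy $\rho_j=Q(\rho_{j-1})+O(\epsilon)$. This is an Euler scheme for $\varphi$, and the discrete Gronwall inequality gives $\rho_j=\varphi_{j\delta}+O^*(L^{-1/2})$.

Now perturb $\beta_l$ by $t$ for the input $x$ and by $t'$ for $x'$. At layer $l$, (8)–(10) and Lemma 2 give

$$\partial_t\rho_l,\ \partial_{t'}\rho_l=O(b),\qquad \partial_t\partial_{t'}\rho_l=c_*\rho_{l-1}^2+O(b).$$

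For $j>l$ we have $\partial_t\rho_j=Q'(\rho_{j-1})\partial_t\rho_{j-1}+O^*(\epsilon)$, and likewise for $t'$. Since $|Q'|\le\chi$, both first derivatives remain $O^*(b)$. Also,

$$\partial_t\partial_{t'}\rho_j=Q'(\rho_{j-1})\,\partial_t\partial_{t'}\rho_{j-1}+Q''(\rho_{j-1})\,\partial_t\rho_{j-1}\,\partial_{t'}\rho_{j-1}+O^*(\epsilon).$$

As $Q''=O(b^2)$, the last two terms contribute $O^*(1/L)$ in total. Hence

$$\langle\partial_{\beta_l}z_L(x),\partial_{\beta_l}z_L(x')\rangle=c_*\varphi_{l\delta}^2\exp\Big(\int_{l\delta}^T(2\varphi_s-1)\,ds\Big)+O^*(L^{-1/2}).$$

The average over $l$ is a Riemann sum for $c_*V(T)/T$, with error $O^*(L^{-1/2})$. Here $V$ solves $V'=\varphi_t^2+(2\varphi_t-1)V$ with $V(0)=0$. Substitution shows that $V(t)=(e^t-1)\varphi_t^2$.

Finally, $H_{11}=O(b^2)$ by (9), so Lemma 3 gives $|\partial_{\alpha_l}z_L|^2=O^*(1/L)$. This proves (15).

**Step 2: comparison with kernel SGD**– Let $x_0\sim\mu$ be a fresh input, and put $G_0=G(\cdot\,;\theta^{(0)})$. At initialization, $\frac1L\langle\nabla F(x_i),\nabla F(x_j)\rangle$ is a quadratic form in $u$ with mean (15). Its matrix has rank at most $2L$ and norm $O^*(1/L)$, so its variance is $O^*(1/L)$.

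Apply Chebyshev's inequality to each pair $0\le i,j\le n$, and apply Lemma 4 on $\mathcal B$ to each input separately. Also note that $G_0(x_i)\sim N(0,1/n)$. With probability at least $1-C/n$, we then have $|G_0(x_i)|\le1$ for all $i$, and

$$\frac1{\Lambda L}\langle\nabla F(x_i;\theta),\nabla F(x_j;\theta')\rangle=k(x_i,x_j)+O^*(L^{-1/4})\qquad\text{for all }\theta,\theta'\in\mathcal B. \tag{16}$$

Let $r_t=G(x_t;\theta^{(t-1)})-y_t$ and $r_t^0=G_0(x_t)-y_t$. Suppose that $\theta^{(0)},\dots,\theta^{(t-1)}\in\mathcal B$. By (7), (16) and the mean value theorem, the first $t$ residuals satisfy

$$(I+K_-+E)\,r=r^0,\qquad \|E\|=O^*(L^{-1/4})\le\tfrac14.$$

Here $K_-$ is the strictly lower triangular part of $K=(k(x_i,x_j))_{1\le i,j\le t}$. The matrix $K$ is positive semidefinite by the expansion (20) below, and it has unit diagonal. The symmetric part of $I+K_-$ is thus $(I+K)/2\succeq I/2$, so $\|(I+K_-)^{-1}\|\le2$.

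It follows that $|r|\le4|r^0|\le8\sqrt n$ and $|\theta^{(t)}-\theta^{(0)}|=O^*(L^{-1/2})$. By induction, all iterates lie in $\mathcal B$. Moreover, $r$ is within $O^*(L^{-1/4})$ of $(I+K_-)^{-1}r^0$.

Let $\mathcal H$ be the reproducing kernel Hilbert space of $k$, and write $k_x=k(x,\cdot)$. The vector $(I+K_-)^{-1}r^0$ lists the residuals of the recursion

$$h_0=0,\qquad h_t=h_{t-1}-\big(h_{t-1}(x_t)+G_0(x_t)-y_t\big)k_{x_t}.$$

Bars will denote averages over $0\le t<n$. Using (16) once more,

$$G(x_0;\bar\theta)=G_0(x_0)+\bar h(x_0)+O^*(L^{-1/4}).$$

Clipping does not increase the error, and it bounds the squared error by 4 on the exceptional events. With $\|\cdot\|_\mu$ denoting the $L^2(\mu)$ norm, we conclude that

$$\mathbb E\|\hat f-f^*\|_\mu^2\le2\,\mathbb E\|G_0+\bar h-f^*\|_\mu^2+C/n. \tag{17}$$

**Step 3: risk of kernel SGD**– Condition on the frozen weights. Put $a=f^*-P-G_0$ and $\nu_t=y_t-f^*(x_t)$. Step 4 shows that $P\in\mathcal H$. Write $h_t-P=e_t+v_t$, where $e_0=-P$, $v_0=0$ and

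$$e_t=e_{t-1}-\big(e_{t-1}(x_t)-a(x_t)\big)k_{x_t},\qquad v_t=v_{t-1}-\big(v_{t-1}(x_t)-\nu_t\big)k_{x_t}.$$

Since $k(x,x)=1$, we have $\|e_t\|_{\mathcal H}^2=\|e_{t-1}\|_{\mathcal H}^2-e_{t-1}(x_t)^2+a(x_t)^2$. Summing and using convexity gives

$$\mathbb E\|\bar e\|_\mu^2\le\|P\|_{\mathcal H}^2/n+\|a\|_\mu^2. \tag{18}$$

Let $\pi_x=k_x\otimes k_x$, an orthogonal projection on $\mathcal H$. Let $\Sigma=\mathbb E\pi_x$ have eigenvalues $\lambda_i\in[0,1]$. Given $x_t$, the noise $\nu_t$ has mean zero and variance at most one. The operators $S_t=\mathbb E\,v_t\otimes v_t$ therefore satisfy

$$S_t\preceq\mathbb E\,(I-\pi_x)S_{t-1}(I-\pi_x)+\Sigma,$$

and $S_t\preceq I$ follows by induction. For $t\ge s$, the conditional mean of $v_t$ given the first $s$ samples is $(I-\Sigma)^{t-s}v_s$. Hence

$$\mathbb E\|\bar v\|_\mu^2\le\frac2{n^2}\sum_{s\le t<n}\operatorname{tr}\big(\Sigma(I-\Sigma)^{t-s}S_s\big)\le\frac2n\sum_i\min(1,n\lambda_i). \tag{19}$$

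**Step 4: the spectrum**– With $p=R^{-2}$,

$$k=\Big(\frac{p\rho}{1-(1-p)\rho}\Big)^2=\sum_{j\ge2}(j-1)p^2(1-p)^{j-2}\rho^j. \tag{20}$$

Give $S^d$ its uniform probability measure. By the Funk–Hecke formula, the kernel $\rho^j$ acts on spherical harmonics of degree $q$ with eigenvalue

$$2^{-j}\binom j{(j+q)/2}\frac{\Gamma(\frac{d+1}2)\,\Gamma(\frac{j+q}2+1)}{\Gamma(\frac{j+q+d+1}2)}$$

if $j-q$ is even and nonnegative, and with eigenvalue zero otherwise. Here $\Gamma$ is Euler's function. By Stirling's formula, the displayed eigenvalue is at least $cj^{-d/2}$ when $q^2\le j$.

The coefficients in (20) with $2R^2\le j\le4R^2$ have total at least $c$ in each parity. Thus $k$ has eigenvalue at least $cR^{-d}$ in every degree $q\le R$. Since $|P|\le2$, we obtain

$$\|P\|_{\mathcal H}^2\le CR^d. \tag{21}$$

For the upper tail we use Bernstein's theorem (Trefethen, 2013, Theorem 8.2). It concerns functions that are analytic and bounded by $M$ inside the ellipse with foci $\pm1$ and semi-axis sum $\varrho$. On $[-1,1]$, such a function is within $2M\varrho^{-D}/(\varrho-1)$ of a polynomial of degree $D$. By (20), $|k|\le9$ for complex $|\rho|\le1+p/2$. This disc contains the ellipse with $\varrho=1+1/R$, so the error for $k$ is at most $18R(1+1/R)^{-D}$.

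The projection onto harmonics of degree at most $D$ has rank at most $CD^d$. By Cauchy–Schwarz, its norm on bounded functions is at most $CD^{d/2}$. Split $k=k_{\le D}+k_{>D}$ by harmonic degree. Both parts are positive semidefinite kernels. For $D=\lceil CR\ln n\rceil$,

$$k_{>D}(x,x)\le CD^{d/2}R(1+1/R)^{-D}\le1/n.$$

On $L^2(\mu)$, the first part has rank at most $CD^d$ and the second has trace at most $1/n$. Therefore

$$\sum_i\min(1,n\lambda_i)\le CD^d+1\le C(R\ln n)^d. \tag{22}$$

Finally, $G_0+\bar h-f^*=\bar e+\bar v-a$. Averaging over the frozen weights gives $\mathbb E\|a\|_\mu^2=\|f^*-P\|_\mu^2+1/n$. Inserting (18), (19), (21) and (22) into (17) proves the theorem. ∎
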